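# QUOTA

Claude

*Autonomous unpublished manuscript*

## How Many Bayesians Must Agree? A 78% Rule for Objective Evidence

## 1 The Unanimity Standard

According to the **unanimity standard**, evidence $E$ favors hypothesis $H_1$ over $H_2$ more than evidence $F$ does just in case every Bayesian who knew one of the two hypotheses to be true would be more confident of $H_1$ after learning $E$ than after learning $F$. The manuscript *Qualitative, Objective Likelihoodism* [QUOL] uses a standard of this kind to explain the objectivity of the law of likelihood, and Mayo-Wilson and Saraf [2020] characterize the standard in terms of likelihoods.[1] Yet objectivity, as [QUOL] understands it, comes in degrees: it grows with the set of agents who agree. And with composite hypotheses, one eccentric prior can block a comparison that nearly everyone accepts. So how many Bayesians really need to agree?

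In this paper, I ask how far the required proportion can be lowered before the resulting verdicts become incoherent, in the sense that no single Bayesian could accept them all. Suppose all priors are represented and are counted uniformly. My main result gives the exact quota for every pair of finite composite hypotheses. The least quota that works for all such pairs is

$$1-\frac{K_1(1)}{e}=0.7785\ldots,$$

where $K_1$ is the modified Bessel function of the second kind. Whenever more than that proportion of Bayesians find $E$ stronger than $F$, the ratio of *average* likelihoods is greater for $E$ than for $F$.

In section two, I show that some assumption about the community is needed. For arbitrary communities, no quota short of unanimity prevents cycles, even when the hypotheses concern four possible biases of a coin. In section three, I state the main result. I also show that one fixed quota prevents cycles in every log-concave community.

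The closest earlier result is the "64% rule" of Caplin and Nalebuff [1988, 1991], which builds on an inequality of Grünbaum [1960]. If utilities are *linear* in a log-concavely distributed voter type, then no majority larger than $1-1/e$ can outvote the mean voter. I borrow their strategy of finding a central agent who cannot be outvoted. But comparisons of evidential strength are *bilinear* in an agent's credences, and their conclusion does not carry over. Their constant is already too small when each hypothesis has two members, and a log-concave community may have no central agent at any quota. What is mathematically new below is a sharp inequality of Grünbaum's type for ratios of linear forms on a simplex.[2]

[1] See their Claim 1. The inequality in Theorem 2 of [QUOL] is sufficient for unanimous weak agreement but not necessary, as the case $E=F$ shows.

[2] Okasha [2011] and Stegenga [2013] apply social choice theory to theory choice and to the amalgamation of evidence. Their "voters" are theoretical virtues or kinds of evidence. For the consistency of quota rules on finite agendas, see [Dietrich and List, 2007].

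## 2 Supermajorities and Evidential Strength

### 2.1 Communities and Quotas

Let $H_1$ and $H_2$ be disjoint sets of $m\ge1$ and $n\ge1$ simple hypotheses. All comparisons are conditional on $H_1\cup H_2$, so I assume $\Theta=H_1\cup H_2$.

Agents share likelihoods. I identify a **piece of evidence** $E$ with the pair $(x,y)$, where $x\in\mathbb R^m$ lists the probabilities $P_\theta(E)$ for $\theta\in H_1$, and $y\in\mathbb R^n$ lists them for $\theta\in H_2$. So that everyone can condition on $E$, I assume all entries are positive. Multiplying $x$ and $y$ by a common constant changes no posterior, and after such rescaling any positive pair belongs to an outcome of some experiment. Hence I allow all positive pairs. The sure event $\Omega$ has all entries equal to one.

A **prior** is a probability measure $Q$ on $\Theta$ with $Q(H_1),Q(H_2)>0$. Write $p=Q(\cdot|H_1)$ and $q=Q(\cdot|H_2)$. Learning $E=(x,y)$ multiplies the odds of $H_1$ by the **Bayes factor**

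$$B_Q(E)=\frac{p\cdot x}{q\cdot y}.$$

Say $Q$ **ranks $E$ above $F$** if $Q(H_1|E)>Q(H_1|F)$, or equivalently, if $B_Q(E)>B_Q(F)$. When $F=(x',y')$, this says that

$$\frac{p\cdot x}{p\cdot x'}>\frac{q\cdot y}{q\cdot y'}.\tag{1}$$

A **community** is a Borel probability measure $\nu$ on the set of priors, and a **quota** is a number $\alpha\in[0,1)$. Write $E\succ_\alpha F$ if

$$\nu\{Q: Q\text{ ranks }E\text{ above }F\}>\alpha,$$

and call such a comparison a **verdict**. A **spokesperson** at quota $\alpha$ is a prior that ranks $E$ above $F$ whenever $E\succ_\alpha F$. The spokesperson need not belong to the community. If one exists, then the verdicts contain no cycle, and all of them agree with one numerical measure of evidence, namely her Bayes factor.

The **uniform community** is normalized Lebesgue measure on the simplex of all priors. In that community, $p$ and $q$ are independent and uniformly distributed on their own simplices.

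**Example 1:** Let $m=n=10$. Suppose $E$ has probability $.9$ under nine members of $H_1$ and $.1$ under the tenth. Suppose it has probability $.1$ under nine members of $H_2$ and $.9$ under the tenth. The unanimity standard does not compare $E$ with $\Omega$, and the two hypotheses have the same maximum likelihood. But an agent ranks $E$ above $\Omega$ unless $p_{10}+q_{10}\ge1$. In the uniform community, the proportion of dissenters is $\int_0^1 9(1-s)^8s^9\,ds=1/48620$.

### 2.2 Cycles

Example 1 suggests that a sufficiently small minority can be ignored. Without further assumptions, it cannot.

**Theorem 1** *Let $H_1=\{2/3,4/5\}$ and $H_2=\{1/3,1/5\}$ be hypotheses about the bias of a coin. For every $N\ge2$, there are $N$ priors of full support and $N$ finite sequences of tosses $E_1,\dots,E_N$ such that, for each $j$, all but one of the priors rank $E_{j+1}$ above $E_j$. Here $E_{N+1}=E_1$.*

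All theorems are proved in the appendix. The agents in Theorem 1 are impartial between heads and tails. They disagree, to an extreme degree, only about whether the bias is mild or strong. Each sequence from $E_2$ to $E_N$ has a larger surplus of heads than its predecessor, which impresses almost everyone. But each also convinces one more agent that the bias is mild, and hence that a surplus of heads means less than she thought.

### 2.3 Independence

In Theorem 1, an agent's opinions within $H_1$ determine her opinions within $H_2$. Some such dependence is essential. Call a community **independent** if $p$ and $q$ are independent under $\nu$.

**Theorem 2** *Every independent community has a spokesperson at every quota $\alpha\ge1-\frac1{mn}$. Some independent community has no spokesperson at any smaller quota.*

The positive half is a simple variation on a geometric argument familiar in voting theory [Greenberg, 1979]. If $H_2$ is simple, every community is independent, so the quota $1-1/m$ is always safe. But these quotas approach unanimity as the hypotheses grow. The next section shows that the quota for the uniform community does not.

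## 3 The 78% Rule

### 3.1 The Exact Quota

Let $g_1,g_2,\dots$ be independent exponential random variables with mean one. Define $T_1=1$ and, for $m\ge2$,

$$T_m=\frac{g_2+\dots+g_m}{(m-1)g_1}.$$

Conditioning on $g_2,\dots,g_m$ gives

$$\Pr(T_m\le r)=\Big(1+\frac1{(m-1)r}\Big)^{-(m-1)}\qquad(m\ge2,\ r>0).\tag{2}$$

Let $T'_n$ be a copy of $T_n$ that is independent of $T_m$. Define the **critical quota**

$$\alpha(m,n)=\sup_{0\le w\le1}\Pr\big(wT_m+(1-w)T'_n>1\big).$$

Finally, call a prior **Laplacean** if $p$ and $q$ give equal weight to the members of $H_1$ and of $H_2$ respectively. A Laplacean prior's Bayes factor is the ratio of average likelihoods,

$$\Lambda(E)=\frac{\frac1m\sum_{\theta\in H_1}P_\theta(E)}{\frac1n\sum_{\theta\in H_2}P_\theta(E)}.$$

**Theorem 3** *In the uniform community:*

1. *If $\alpha\ge\alpha(m,n)$, then $E\succ_\alpha F$ entails $\Lambda(E)>\Lambda(F)$. That is, Laplacean priors are spokespersons.*
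2. *If $\alpha<\alpha(m,n)$, there is no spokesperson. In fact, there are $mn$ verdicts such that every prior rejects at least one of them.*
3. *If $m,n\ge2$ and $\alpha=\alpha(m,n)$, then only Laplacean priors are spokespersons.*

**Theorem 4** *For all $m$ and $n$,*

$$\alpha(m,n)\le1-\frac{K_1(1)}e=0.7785\ldots,\qquad\text{where }K_1(1)=\int_0^\infty e^{-u-1/(4u)}\,du.$$

*Moreover, $\alpha(m,n)$ converges to this bound as $m,n\to\infty$.*

**Example 2:** If $n=1$ and $m\ge2$, then $\alpha(m,1)=\Pr(T_m>1)=1-(1-1/m)^{m-1}$. This is Grünbaum's constant, which is less than $1-1/e=0.632\ldots$. If $m=n=2$, then integrating (2) by partial fractions gives, with $v=w(1-w)>0$,

$$\Pr\big(wT_2+(1-w)T_2'>1\big)=\frac12+\frac v4\ln\Big(1+\frac2v\Big).$$

The right side increases with $v$, so $\alpha(2,2)=\frac12+\frac{\ln3}{8}=0.637\ldots$. The smallest problem with two composite hypotheses therefore already needs a quota above $1-1/e$.

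These theorems bear on a question at the end of [QUOL], which asks whether intersubjective agreement can motivate a particular numerical measure of evidence. The measure $\Lambda$ is old, and it is usually defended by asking each agent to be indifferent among simple hypotheses. Theorem 3 asks that of no agent. It says that the most permissive coherent standard of agreement singles out $\Lambda$ among all Bayes factors. Indifference enters in how the agents are counted.

The 78% rule survives other ways of counting them. Suppose the community has a Dirichlet distribution with positive integer parameters $k_\theta$. Replace each $\theta$ by $k_\theta$ copies with the same likelihoods. The uniform community on the enlarged space induces the given one, and the equal-weight prior induces its mean. So the mean prior is a spokesperson at quota $1-K_1(1)/e$.

### 3.2 Log-Concave Communities

A community is **log-concave** if it has a log-concave density on the affine hull of its support. Examples include the uniform distribution on any convex set of priors. Log-concavity rules out polarized communities like those of Theorem 1, but it allows $p$ and $q$ to be dependent. Does it guarantee a spokesperson, as it does for linear preferences?

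**Example 3:** Let $m=n=2$. Let the community consist of the priors $\frac12(s,1-s,s,1-s)$, with $s$ uniform on $[0,1]$. Suppose that at some quota there is a spokesperson, with $p=(s_0,1-s_0)$ and $q=(t_0,1-t_0)$.

Every member ranks the evidence $(k(2,1),(2,1))$ above $\Omega$ if $k>1$ and below $\Omega$ if $0<k<1$. The spokesperson must do the same, so $s_0=t_0$.

Now let $\ell$ be the tangent line to $s\mapsto1/(2+s)$ at $s_0$. It is positive on $[0,1]$. Put $E=((1,1),(3,2))$ and $F=((\ell(1),\ell(0)),(1,1))$. Member $s$ has Bayes factors $1/(2+s)$ and $\ell(s)$. By strict convexity, every member other than $s_0$ ranks $E$ above $F$. The spokesperson does not, which is a contradiction.

Nonetheless, the verdicts of such a community agree with a numerical measure of a different kind. Let $\bar Q$ be the mean prior. Imagine that each member moves halfway to the mean, adopting $\tilde Q=(Q+\bar Q)/2$, and let $M$ be the average of the resulting posterior odds:

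$$M(E)=\int\frac{\tilde Q(H_1|E)}{\tilde Q(H_2|E)}\,d\nu(Q).$$

**Theorem 5** *There is an absolute constant $\alpha_0<1$ such that, for all $m,n$ and every log-concave community, $E\succ_{\alpha_0}F$ entails $M(E)>M(F)$. In particular, $\succ_{\alpha_0}$ has no cycles.*

## 4 Conclusions and Future Research

Whether objective evidence requires unanimity depends on the community. If any community is allowed, every lower quota permits cycles. If all Bayesians are counted uniformly, then 22% of them may dissent from each verdict, however many simple hypotheses there are, and one Bayesian can still accept all the verdicts.

I have left two quantitative questions open. First, the constant in Theorem 5 is not explicit, and I have not tried to optimize it. Second, having no cycles is weaker than having a spokesperson. For the uniform community, the least quota that prevents cycles for all $m$ and $n$ lies between $1-1/e$ and $1-K_1(1)/e$, and I do not know its value.[3] One might also ask for the critical quota when priors are counted by Jeffreys' distribution, whose density is not log-concave.

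[3] For the lower bound, use the vectors $c^i$ of §5.3. Hold $y$ fixed, start at $x=(2,\dots,2)$, and add $c^1,\dots,c^m$ in turn. The entries stay positive, and one returns to the start. Each step has support $\Pr(T_m>1)$, which tends to $1-1/e$.

## References

Christer Borell. Convex measures on locally convex spaces. *Arkiv för Matematik*, 12:239–252, 1974.

Andrew Caplin and Barry Nalebuff. On 64%-majority rule. *Econometrica*, 56(4):787–814, 1988.

Andrew Caplin and Barry Nalebuff. Aggregation and social choice: A mean voter theorem. *Econometrica*, 59(1):1–23, 1991.

Anthony Carbery and James Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Mathematical Research Letters*, 8:233–248, 2001.

Franz Dietrich and Christian List. Judgment aggregation by quota rules: Majority voting generalized. *Journal of Theoretical Politics*, 19(4):391–424, 2007.

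Matthieu Fradelizi. Sections of convex bodies through their centroid. *Archiv der Mathematik*, 69:515–522, 1997.

Joseph Greenberg. Consistent majority rules over compact sets of alternatives. *Econometrica*, 47(3):627–636, 1979.

Branko Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific Journal of Mathematics*, 10:1257–1261, 1960.

Conor Mayo-Wilson and Aditya Saraf. Qualitative robust Bayesianism and the likelihood principle. arXiv:2009.03879v1, 2020.

Samir Okasha. Theory choice and social choice: Kuhn versus Arrow. *Mind*, 120:83–115, 2011.

[QUOL] *QUOL: Qualitative, Objective Likelihoodism*. Manuscript.

Richard Rado. A theorem on general measure. *Journal of the London Mathematical Society*, 21:291–300, 1946.

Jacob Stegenga. An impossibility theorem for amalgamating evidence. *Synthese*, 190:2391–2411, 2013.

## 5 Appendix

### 5.1 Cycles and Independent Communities

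**Proof of Theorem 1:** Let $L$ be a large integer. For $1\le i\le N$, define $Q_i$ by

$$Q_i(2/3)=Q_i(1/3),\qquad Q_i(4/5)=Q_i(1/5)=r_i\,Q_i(2/3),\qquad r_i=(25/18)^{(i-1/2)L}.$$

Let $E_j$ have $k=jL$ tails and $k+d$ heads, where $d=N+j$. Its likelihood under bias $\theta$ is $(\theta(1-\theta))^k\theta^d$. Hence

$$B_{Q_i}(E_j)=\frac{(2/9)^k(2/3)^d+r_i(4/25)^k(4/5)^d}{(2/9)^k(1/3)^d+r_i(4/25)^k(1/5)^d}=\frac{2^d+\rho\,4^d}{1+\rho},$$

where $\rho=(25/18)^{(i-j-1/2)L}(3/5)^d$. As $L\to\infty$, this Bayes factor tends to $4^{N+j}$ if $j<i$ and to $2^{N+j}$ if $j\ge i$. Since $2^{2N}<4^{N+1}$, for large $L$ every prior $Q_i$ ranks the sequences in the strictly increasing order

$$E_i,\ E_{i+1},\ \dots,\ E_N,\ E_1,\ \dots,\ E_{i-1}.$$

So only $Q_{j+1}$ (with indices modulo $N$) fails to rank $E_{j+1}$ above $E_j$. $\square$

**Proof of Theorem 2:** By the centerpoint theorem [Rado, 1946], every Borel probability measure on $\mathbb R^d$ has a point such that each closed half-space containing that point has measure at least $1/(d+1)$. Let $p^*$ and $q^*$ be such points for the laws of $p$ and $q$, in affine spaces of dimensions $m-1$ and $n-1$. They lie in the simplices, since any other point lies in a closed half-space of measure zero.

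Suppose a prior with conditional credences $(p^*,q^*)$ does not rank $(x,y)$ above $(x',y')$. By (1), there is a number $k$ with $p^*\cdot(x-kx')\le0$ and $q^*\cdot(y-ky')\ge0$. The events $p\cdot(x-kx')\le0$ and $q\cdot(y-ky')\ge0$ are independent and have probabilities at least $1/m$ and $1/n$. When both occur, (1) fails. So the comparison has support at most $1-1/(mn)$ and is not a verdict.

For the second claim, let $p$ and $q$ be independent, uniformly chosen vertices of their simplices, and let $Q(H_1)=1/2$. Given any candidate $(p^*,q^*)$, choose $i,j$ with $p^*_i,q^*_j>0$. Let $F=(x',y')$ have $x'_i=y'_j=1$ and all other entries $\delta$. Let $E=(x,y)$ have $x_i=1/2$ and $y_j=1$, with the other entries of $x$ equal to $3\delta/2$ and the other entries of $y$ equal to $\delta/3$.

For every member other than the vertex pair $(i,j)$, we have $B_Q(E)/B_Q(F)\ge3/2$. So $E\succ_\alpha F$ whenever $\alpha<1-1/(mn)$. For the candidate, that ratio tends to $1/2$ as $\delta\to0$. She therefore rejects a verdict. $\square$

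### 5.2 A Grünbaum Inequality for Ratios

Let $g=(g_1,\dots,g_m)$. Write $\sigma(u)=\sum_iu_i$ and $t_+=\max(t,0)$, and write $\mathbb E$ for expectation. I use the standard fact that $g/\sigma(g)$ is uniform on the simplex and independent of $\sigma(g)$. For a vector $u\in\mathbb R^m$ with at least one positive entry, define

$$S(u)=\Pr(g\cdot u>0),\qquad\mu(u)=\mathbb E[\,g\cdot u\mid g\cdot u>0\,].$$

Both quantities are positive, and $\sigma(u)=\mathbb E[g\cdot u]\le\mu(u)$.

**Lemma 1** *Suppose $u$ has a positive entry.*

1. *If $u\le u'$ entrywise, then $\mu(u')-\mu(u)\le\sigma(u')-\sigma(u)$.*
2. *$\mu(u)\le\sum_i(u_i)_+$.*

**Proof:** For all real $s$ and $v$, integration by parts gives

$$\mathbb E(sg_i+v)_+=v_++s\Pr(sg_i+v>0).$$

Apply this conditionally on $V=\sum_{j\ne i}u_jg_j$, with $s=u_i$. Taking expectations and dividing by $S(u)$ yields

$$\mu(u)-u_i=\frac{\mathbb E V_+}{S(u)}.\tag{3}$$

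The numerator does not depend on $u_i$, and the denominator is nondecreasing in $u_i$. So raising $u_i$ by some amount raises $\mu(u)$ by at most that amount. Raising the entries one at a time proves part 1.

For part 2, choose $i$ with $u_i>0$. Let $u^0$ have $u_i^0=u_i$ and $u^0_j=\min(u_j,0)$ for $j\ne i$. By (3), $\mu(u^0)=u_i$. Now apply part 1 to $u^0\le u$. $\square$

The next lemma adapts Grünbaum's method of comparing a convex body with a cone.

**Lemma 2** *If $m\ge2$ and $u$ has a positive entry, then*

$$S(u)\ge\Big(1+\frac{1-\sigma(u)/\mu(u)}{m-1}\Big)^{-(m-1)}.$$

**Proof:** The right side is at most one, so the claim is trivial if $u$ has no negative entry. Assume $\min_iu_i<0<\max_iu_i$.

Let $Z=g\cdot u/\sigma(g)$. Since $Z$ is independent of $\sigma(g)$, which has mean $m$,

$$\sigma(u)=m\,\mathbb EZ,\qquad\mu(u)=m\,\mathbb E[Z\mid Z>0].$$

On $[\min_i u_i,\max_i u_i]$, the function $\varphi(z)=\Pr(Z\ge z)^{1/(m-1)}$ decreases continuously and strictly from $1$ to $0$. It is concave, by the Brunn–Minkowski inequality applied to the subsets $\{p:p\cdot u\ge z\}$ of the $(m-1)$-dimensional simplex.

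Put $Y=1-\varphi(Z)$. Then $Z=\psi(Y)$, where $\psi$, the inverse of $1-\varphi$, is concave and increasing. Also $\Pr(Y>s)=(1-s)^{m-1}$ for $s\in[0,1]$. Let $b=1-\varphi(0)\in(0,1)$. Then

$$\psi(b)=0,\qquad S(u)=(1-b)^{m-1},\qquad\mathbb EY=\frac1m,\qquad\mathbb E[Y-b\mid Y>b]=\frac{1-b}m.$$

Define

$$\kappa=\frac{\mathbb E[\psi(Y)\mid Y>b]}{\mathbb E[Y-b\mid Y>b]}=\frac{\mu(u)}{1-b}.$$

By concavity, the slope $\psi(s)/(s-b)$ is nonincreasing in $s\ne b$. The number $\kappa$ is a weighted average of these slopes over $s>b$. So for $s<b$ the slope is at least $\kappa$, which means $\psi(s)\le\kappa(s-b)$. On the event $Y>b$, the variables $\psi(Y)$ and $\kappa(Y-b)$ have the same integral. Therefore $\mathbb EZ\le\kappa(1/m-b)$, that is,

$$\frac{\sigma(u)}{\mu(u)}\le\frac{1-mb}{1-b}=1-\frac{(m-1)b}{1-b}.$$

Rearranging gives

$$\frac1{1-b}\le1+\frac{1-\sigma(u)/\mu(u)}{m-1}.$$

Since $S(u)=(1-b)^{m-1}$, the lemma follows. $\square$

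**Lemma 3** *Let $a\in\mathbb R^m$ have positive entries, and let $c\in\mathbb R^m$ satisfy $\sigma(c)=0$. Then there is a constant $\lambda\ge0$ such that, for every real $t$,*

$$\Pr\Big(\frac{g\cdot c}{g\cdot a}>t\Big)\ge\Pr\big(\lambda(1-T_m)>t\big).$$

**Proof:** If $c=0$, take $\lambda=0$. Otherwise $m\ge2$ and $c$ has a positive entry. Rescaling $a$ only rescales the required $\lambda$, so assume $\sigma(a)=1$. Take $\lambda=\mu(c)$.

If $t\ge\lambda$, the right side is zero. Let $t<\lambda$ and put $u=c-ta$, so that $\sigma(u)=-t$. I claim that $u$ has a positive entry and that

$$\frac t{\mu(u)}\le\frac t{\lambda-t}.\tag{4}$$

*Case 1 ($t\le0$):* Here $u\ge c$, so $u$ has a positive entry. Lemma 1 gives $\mu(u)\le\lambda-t$. Since $t\le0$, (4) follows.

*Case 2 ($0<t<\lambda$):* If $u$ had no positive entry, then $\sum_i(c_i)_+\le t\,\sigma(a)<\mu(c)$, contradicting part 2 of Lemma 1. So part 1 applies to $u\le c$ and gives $\mu(u)\ge\lambda-t$. Since $t>0$, (4) follows.

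By (4), we have $1-\sigma(u)/\mu(u)\le\lambda/(\lambda-t)$. Lemma 2 and equation (2) now give

$$\Pr\Big(\frac{g\cdot c}{g\cdot a}>t\Big)=S(u)\ge\Big(1+\frac{\lambda}{(m-1)(\lambda-t)}\Big)^{-(m-1)}=\Pr\Big(T_m<\frac{\lambda-t}\lambda\Big).$$

The last expression is $\Pr(\lambda(1-T_m)>t)$. $\square$

### 5.3 The Uniform Community

**Proof of Theorem 3:** Represent a random member by $p=g/\sigma(g)$ and $q=g'/\sigma(g')$, where $g'$ is an independent vector of $n$ exponential variables.

*Part 1.* Let $E=(x,y)$ and $F=(x',y')$ satisfy $\Lambda(E)\le\Lambda(F)$. Equivalently, $\sigma(x)/\sigma(x')\le\sigma(y)/\sigma(y')$. We must show that (1) has probability at most $\alpha(m,n)$.

Write $\hat x=x/\sigma(x)$, and likewise for the other three vectors. By our assumption, (1) implies

$$\frac{g\cdot\hat x}{g\cdot\hat x'}>\frac{g'\cdot\hat y}{g'\cdot\hat y'}.$$

This says that $R+R'<0$, where

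$$R=\frac{g\cdot(\hat x'-\hat x)}{g\cdot\hat x'},\qquad R'=\frac{g'\cdot(\hat y-\hat y')}{g'\cdot\hat y'}.$$

The coefficients in each numerator sum to zero. By Lemma 3, there are $\lambda,\lambda'\ge0$ such that $R$ and $R'$ stochastically dominate $\lambda(1-T_m)$ and $\lambda'(1-T'_n)$ respectively. Stochastic dominance is preserved by independent sums, so

$$\Pr(R+R'<0)\le\Pr\big(\lambda T_m+\lambda'T'_n>\lambda+\lambda'\big).$$

The right side is zero if $\lambda+\lambda'=0$. Otherwise it is at most $\alpha(m,n)$, by taking $w=\lambda/(\lambda+\lambda')$.

*A family of comparisons.* The remaining parts use one construction. Fix $w\in[0,1]$, $\eta\ge0$ and $\delta>0$. For $i\le m$, let $a^i\in\mathbb R^m$ have $i$th entry $1$ and all other entries $\delta$. Let $c^i$ have $i$th entry $-1$ and all other entries $1/(m-1)$; if $m=1$, let $c^1=0$ instead. Define $b^j,d^j\in\mathbb R^n$ in the same way as $a^i,c^i$. For $\varepsilon>0$ small enough to keep all entries positive, put

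$$E_{ij}=\big(a^i+\varepsilon(wc^i+\eta a^i),\ \ b^j-\varepsilon(1-w)d^j\big),\qquad F_{ij}=(a^i,b^j).$$

By (1), a prior ranks $E_{ij}$ above $F_{ij}$ if and only if

$$w\,\frac{p\cdot c^i}{p\cdot a^i}+(1-w)\,\frac{q\cdot d^j}{q\cdot b^j}+\eta>0.\tag{5}$$

By symmetry, the proportion $s_\delta$ of the community satisfying (5) does not depend on $i$ or $j$. For $i=j=1$, the two ratios converge almost surely to $T_m-1$ and $T'_n-1$ as $\delta\to0$. By Fatou's lemma,

$$\liminf_{\delta\to0}s_\delta\ge\Pr\big(wT_m+(1-w)T'_n>1-\eta\big).\tag{6}$$

Finally, $p\cdot c^i=(1-mp_i)/(m-1)$ when $m\ge2$. So if $p_i$ is a largest entry of $p$, then $p\cdot c^i\le0$, with equality only if all entries of $p$ are equal. The same holds for $q\cdot d^j$.

*Part 2.* Let $\alpha<\alpha(m,n)$ and take $\eta=0$. By (6), we can choose $w$ and then $\delta$ so that $s_\delta>\alpha$. Then $E_{ij}\succ_\alpha F_{ij}$ for all $mn$ pairs $(i,j)$. Given any prior, choose $i$ and $j$ so that $p_i$ and $q_j$ are largest entries. Then (5) fails.

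*Part 3.* Let $m,n\ge2$ and $h(w)=\Pr(wT_m+(1-w)T'_n>1)$. The random variable here has no atom at $1$ for any $w$, so $h$ is continuous on $[0,1]$. I first show that $h$ attains its maximum in $(0,1)$.

Let $G$ be the distribution function of $T_m$. By (2), $G$ is Lipschitz on $\mathbb R$ and $G'(1)>0$. For $0<w<1$ and $s=(1-w)/w$,

$$\frac{h(w)-h(1)}s=\mathbb E\,\frac{G(1)-G\big(1-s(T'_n-1)\big)}s.$$

Since $T'_n\ge0$, the integrand is bounded below by minus the Lipschitz constant. As $s\to0$, it tends to $G'(1)(T'_n-1)$, whose expectation is $+\infty$. By Fatou's lemma, $h(w)>h(1)$ for $w$ near $1$. Symmetrically, $h(w)>h(0)$ for $w$ near $0$.

So fix $w\in(0,1)$ with $h(w)=\alpha(m,n)$, and let $\eta>0$. Since $T_m$ and $T'_n$ have positive densities on $(0,\infty)$, the right side of (6) exceeds $\alpha(m,n)$. Hence a spokesperson satisfies (5) for all $i,j$ and all sufficiently small $\delta$. Choose her largest entries $p_i$ and $q_j$. Letting $\delta\to0$ and then $\eta\to0$ gives

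$$w\,\frac{p\cdot c^i}{p_i}+(1-w)\,\frac{q\cdot d^j}{q_j}\ge0.$$

Both terms are nonpositive, so both vanish. Thus she is Laplacean. $\square$

**Proof of Theorem 4:** Let $U$ and $V$ be independent exponential variables with mean one. By (2), for $m\ge2$ and $r>0$,

$$\Pr(T_m\le r)\ge e^{-1/r}=\Pr(1/U\le r),$$

and the left side converges to the right side as $m\to\infty$. So for $m,n\ge2$,

$$\Pr\big(wT_m+(1-w)T'_n\le1\big)\ge\Pr\Big(\frac wU+\frac{1-w}V\le1\Big),\tag{7}$$

and for each $w$ the left side of (7) converges to the right side as $m,n\to\infty$.

Up to a null set, the event on the right is the event that $U>w$, $V>1-w$, and

$$(U-w)\big(V-(1-w)\big)\ge w(1-w).$$

By memorylessness, its probability is $e^{-1}\Pr(UV\ge w(1-w))$. This is smallest at $w=1/2$, where it equals

$$e^{-1}\int_0^\infty e^{-u}e^{-1/(4u)}\,du=\frac{K_1(1)}e.$$

That proves the bound for $m,n\ge2$, and taking $w=1/2$ in (7) proves convergence. If $m=1$ or $n=1$, then $\alpha(m,n)\le1-1/e$, which is less than the bound. $\square$

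### 5.4 Log-Concave Communities

Write $\|X\|_r=(\mathbb E|X|^r)^{1/r}$. I use three published facts.

- **(A)** Affine images of log-concave probability measures are log-concave [Borell, 1974].
- **(B)** A log-concave probability density $f$ on $\mathbb R^d$ with mean $\bar z$ satisfies $\sup f\le e^df(\bar z)$ [Fradelizi, 1997].
- **(C)** There is an absolute constant $C\ge1$ such that $\|X\|_2\le C\|X\|_{1/3}$ whenever $X$ is a polynomial of degree at most two in a log-concave random vector [Carbery and Wright, 2001].

**Proof of Theorem 5:** Let $\varepsilon=1/(8000C^2)$ and $\alpha_0=1-\varepsilon$. Suppose $E\succ_{\alpha_0}F$, where $E=(x,y)$ and $F=(x',y')$. For a random member $Q$, define

$$Z=\Big(\sum_{\theta\in H_1}Q(\theta)x_\theta,\ \sum_{\theta\in H_2}Q(\theta)y_\theta,\ \sum_{\theta\in H_1}Q(\theta)x'_\theta,\ \sum_{\theta\in H_2}Q(\theta)y'_\theta\Big).$$

Let $\bar z=\mathbb EZ$. Rescale $E$ and $F$ so that $\bar z_2=\bar z_4=1$; this changes no posterior. The corresponding vector for $\tilde Q$ is $\tilde Z=(Z+\bar z)/2$. Put $D(z)=z_1z_4-z_2z_3$. The assumption $E\succ_{\alpha_0}F$ says that $\Pr(D(Z)\le0)<\varepsilon$.

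First, I claim that $X=D(\tilde Z)$ satisfies

$$\Pr(X\le0)\le119\,\varepsilon.\tag{8}$$

This is immediate if $Z$ is constant. Otherwise, by (A), $Z$ has a log-concave density $f$ on an affine space of dimension $d\le4$. On the same space, $\tilde Z$ has density $2^df(2z-\bar z)$. Log-concavity and (B) give

$$f(z)^2\ge f(2z-\bar z)f(\bar z)\ge e^{-d}f(2z-\bar z)^2.$$

So the density of $\tilde Z$ is at most $2^de^{d/2}f(z)\le16e^2f(z)$. Since $16e^2<119$, (8) follows. In particular, $\|X\|_2>0$.

Next, let $W=\tilde Z_2\tilde Z_4$. Then

$$M(E)-M(F)=\mathbb E\Big[\frac{\tilde Z_1}{\tilde Z_2}-\frac{\tilde Z_3}{\tilde Z_4}\Big]=\mathbb E\frac XW=\mathbb E\frac{|X|}W-2\,\mathbb E\frac{(-X)_+}W.$$

We have $W\ge1/4$, and $\mathbb E\sqrt W\le1$ by the Cauchy–Schwarz inequality. Hölder's inequality gives

$$\mathbb E|X|^{1/3}\le\Big(\mathbb E\frac{|X|}W\Big)^{1/3}\big(\mathbb E\sqrt W\big)^{2/3}.$$

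Together with (C), this shows that $\mathbb E(|X|/W)\ge\|X\|_{1/3}\ge\|X\|_2/C$. On the other hand, (8) and Cauchy–Schwarz give $\mathbb E((-X)_+/W)\le4\sqrt{119\varepsilon}\,\|X\|_2$. Therefore

$$M(E)-M(F)\ge\|X\|_2\Big(\frac1C-8\sqrt{119\,\varepsilon}\Big)>0,$$

because $64\cdot119<8000$. $\square$
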